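\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{conj}[theorem]{Conjecture}
\newtheorem{prob}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\subset}{\subseteq}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\d}{\,\mathrm{d}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tw}{\mathrm{Tw}}
\newcommand{\Bla}{\mathrm{Bla}}
\newcommand{\Max}{\mathrm{Max}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\Per}{\mathrm{Per}}
\newcommand{\dis}{\mathrm{dis}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\embolden}[1]{\textbf{#1}}

\begin{document}

\title{Noise Stability of Condorcet Voting Methods}
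\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Condorcet method elects the candidate who wins every head-to-head comparison, whenever there is one. Heilman asked which balanced Condorcet method with low influences is most likely to keep its winner when uniformly random ballots are corrupted independently, in the limit of many voters. We show that, for each number $k\geq3$ of candidates, no single method is optimal for all corruption probabilities.

For three candidates and every corruption probability, we find the unique optimum among neutral Condorcet methods that depend only on the head-to-head margins. It is a Borda count whose score vector has been rotated, and its winner is that of either Black's method or maximin. When the corruption probability is close enough to one, it is optimal among all balanced Condorcet methods. As the corruption probability tends to zero it converges to maximin, which we show is optimal to leading order among all three-candidate Condorcet methods. These optimality results need no assumption on influences. For every $k\geq3$, we also show that Black's method is optimal to first order as the corruption probability tends to one, among neutral Condorcet methods with low influences.
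\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Who should win an election in which the majority preference runs in a cycle? Condorcet \cite{Con} argued that a candidate who beats every opponent head-to-head must be elected. Such a candidate is a Condorcet winner, and a voting method that always elects one when possible is a Condorcet method. Since a Condorcet winner need not exist, there are many Condorcet methods. Two classical ones will matter below.
\begin{itemize}
\item \textbf{Maximin} elects the candidate whose worst head-to-head margin is largest. With three candidates this is Condorcet's own proposal, and it agrees with Kemeny--Young, ranked pairs and beat path \cite{BDP}.
\item \textbf{Black's method} \cite{Black} elects the Condorcet winner if there is one, and the Borda count winner otherwise.
\end{itemize}

We compare Condorcet methods by their noise stability. A large number $n$ of voters submit independent, uniformly random rankings of $k$ candidates. Each ballot is then replaced by a fresh uniformly random ranking with probability $\epsilon$, independently of the others. The noise stability of a method is the probability that its winner survives this corruption.

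A method is \emph{balanced} if all candidates are equally likely to win. It is \emph{neutral} if relabeling the candidates relabels the winner, and \emph{pairwise} if it depends only on the head-to-head margins. Neutral methods are balanced. Maximin, Black's method, Copeland, Kemeny--Young and ranked pairs are all neutral and pairwise, when ties are broken uniformly at random.

With two candidates, majority is asymptotically the stablest balanced method with low influences \cite{MOO}. Heilman \cite{H22} proposed Borda count as the counterpart for ranked ballots, among methods that never elect a Condorcet loser. Borda count is not a Condorcet method, and he closed with the following problem, for which he offered no conjectured answer.

\begin{prob}[\embolden{Stablest Condorcet Method, Informal Version}, {\cite[Problem 6.2]{H22}}]\label{prob}
For $k$ candidates, find a balanced Condorcet method with low influences that is stablest among all such methods, for every $\epsilon$, as $n\to\infty$.
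\end{prob}

We begin with three candidates. Their Borda scores, normalized to sum to zero, form a vector in a plane, and the Borda winner is determined by the $120$ degree sector containing this vector. A \emph{twisted Borda count} first rotates the vector by at most $30$ degrees. The angle may depend on the length of the vector and on the sum of the three margins around the cycle.

\begin{theorem}[\embolden{Twisted Borda Count is Stablest, Informal Version}]\label{inf1}
Let $k=3$ and $0<\epsilon<1$. There is a twisted Borda count, depending on $\epsilon$, with the following properties as $n\to\infty$.
\begin{itemize}
\item[(i)] It is the unique stablest neutral pairwise Condorcet method.
\item[(ii)] If $\epsilon$ is sufficiently close to $1$, it is the unique stablest balanced Condorcet method.
\item[(iii)] It elects either Black's winner or the maximin winner. It converges to Black's method as $\epsilon\to1$, and to maximin as $\epsilon\to0$.
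\end{itemize}
\end{theorem}

Uniqueness is up to events whose probability tends to zero. The angle of rotation maximizes a strictly concave functional. Equivalently, the method is the only Condorcet twisted Borda count that resolves each cycle in favor of the candidate most likely to win, under the same method, after the ballots are corrupted.

When corruption is rare, we can dispense with every fairness assumption.

\begin{theorem}[\embolden{Maximin is Stablest to Leading Order, Informal Version}]\label{inf2}
Let $k=3$. Let $n\to\infty$ and then $\epsilon\to0$. Under any Condorcet method, the winner changes with probability at least $(c_*-o(1))\sqrt\epsilon$, where
\begin{equation}\label{cstar}
c_*:=\frac{2\pi+6\arctan(1/\sqrt2)}{\sqrt2\,\pi^2}=.7147\ldots.
\end{equation}
Maximin attains this bound, and any Condorcet method that attains it agrees with maximin with probability $1-o(1)$.
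\end{theorem}

The corresponding constant for Borda count is $3/(\sqrt2\,\pi)=.6752\ldots$. So in this regime, insisting on the Condorcet winner makes a change of outcome about $5.85$ percent more likely. For comparison, the simulations of \cite{H22} at $\epsilon=.01$ gave probabilities $.071$ for Kemeny--Young and $.066$ for Borda count.

Our last two results hold for any number of candidates.

\begin{theorem}[\embolden{Black's Method is Stablest to First Order, Informal Version}]\label{inf3}
Let $k\geq3$. Let $n\to\infty$ and then $\epsilon\to1$. Among neutral Condorcet methods with low influences, Black's method uniquely maximizes noise stability to first order in $1-\epsilon$.
\end{theorem}

\begin{theorem}[\embolden{No Condorcet Method is Always Stablest, Informal Version}]\label{inf4}
Let $k\geq3$. No balanced Condorcet method with low influences is stablest in that class for every $0<\epsilon<1$, as $n\to\infty$. That is, the method requested in Problem \ref{prob} does not exist.
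\end{theorem}

The formal statements are Theorems \ref{twthm}, \ref{smallthm}, \ref{maxthm}, \ref{blathm} and \ref{nothm}. We do not prove Theorem \ref{inf1}(ii) for all $\epsilon$, and we do not find the optimum at a fixed $\epsilon$ when $k\geq4$. See Section \ref{secopen}.

The main step in Theorem \ref{inf1} is to replace the three winning regions by a single set that fills one third of each circle around a certain axis. The Condorcet constraint rules out the usual symmetric rearrangement of this set. It does permit reflections through a $120$ degree range of planes, and that range is exactly large enough to force an arc on each circle. Theorem \ref{inf2} comes from the Steiner problem in a spherical triangle, whose solution is the boundary of the maximin regions.

\subsection{Related Work}

Without the Condorcet constraint, the analogous question is the Plurality is Stablest Conjecture \cite{KKMO,IM}. For three candidates it was proven for small correlations $\rho=1-\epsilon$ in \cite{HT}, and for $0<\rho\leq2/5$ in \cite{H26}. The associated perimeter problem was solved in \cite{MN}. Lu \cite{Lu} disproved the conjecture for large $k$, and showed that the unconstrained optimum then depends on $\rho$. None of these results identifies an optimal Condorcet method. Axiomatic arguments for three-candidate maximin are given in \cite{BDP}.

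Several of our tools are borrowed. Two-point symmetrization is classical \cite{BT,BS}, and rearrangement on circles is used for three-set noise stability in \cite{H26}. Lemma \ref{transfer} adapts the proof of the invariance principle \cite{MOO}. Our passage from noise stability to perimeter follows the idea of \cite{Nee}; see \cite{EO} for Euclidean partitions. Linearizing the degree one weight, as in Sections \ref{secblack} and \ref{secno}, is an idea used in \cite{KN}. First variation arguments against flat partitions appear in \cite{HMN}, and \cite{Lu} describes unconstrained optimal sequences through linear statistics of the ballots.

\section{Condorcet Methods}

Let $\mathcal S_k$ be the set of rankings of $k\geq3$ candidates, and let $\Delta_k$ be the convex hull of the standard basis vectors $e_j\in\R^k$. A \textbf{voting method} is a function $f\colon\mathcal S_k^n\to\Delta_k$, whose value is the distribution of the winner. Let $X$ be uniform in $\mathcal S_k^n$. Write $|\cdot|$ for the Euclidean norm, and put
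$$(f,g):=\E\langle f(X),g(X)\rangle,\qquad \|f\|^2:=(f,f),\qquad \dis(f,g):=1-(f,g).$$
So $\dis(f,g)$ is the probability that two methods disagree, if they randomize independently.

\begin{definition}[\embolden{Noise Stability}]
Let $0<\rho<1$. Obtain $Y$ from $X$ by resampling each ballot independently with probability $1-\rho$. Define
$$T_\rho f(x):=\E[f(Y)\,|\,X=x],\qquad S_\rho f:=(f,T_\rho f).$$
\end{definition}

Then $T_\rho=\sum_{j\geq0}\rho^j\Pi_j$, where $\Pi_j$ is the orthogonal projection onto degree $j$. We also use
\begin{equation}\label{qdef}
W(f):=\|\Pi_1f\|^2,\qquad Q_\rho f:=S_\rho f-(1-\rho)|\E f|^2=\sum_{j\geq0}\rho^{\max(j,1)}\|\Pi_jf\|^2.
\end{equation}
A method is \textbf{balanced} if $\E f=(1/k,\ldots,1/k)$. In that case
\begin{equation}\label{first}
0\leq S_\rho f-1/k-\rho W(f)\leq\rho^2.
\end{equation}
It is \textbf{neutral} if it commutes with all relabelings of the candidates. The \textbf{influence} of voter $i$ is $\Inf_i(f):=\|f-\E_{X_i}f\|^2$. In a sequence of methods $f_n$, the index is the number of voters. The sequence has \textbf{low influences} if $\max_i\Inf_i(f_n)\to0$.

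The \textbf{margin} $m_{ij}=-m_{ji}$ is $n^{-1/2}$ times the difference between the number of voters preferring $i$ to $j$ and the number preferring $j$ to $i$. Each margin has variance $1$, margins of disjoint pairs are uncorrelated, and $\E m_{ij}m_{il}=1/3$ for distinct $i,j,l$. This covariance is nondegenerate. Put $d:=\binom k2$, and choose linear coordinates in which the array of margins is a vector $M\in\R^d$ with identity covariance. Each $m_{ij}$ is now a linear function on $\R^d$, and relabelings act orthogonally. Define
$$C_j:=\{m_{jl}>0\ \ \forall\,l\neq j\}\subset\R^d,\qquad U:=\R^d\setminus\textstyle\bigcup_j\overline{C_j}.$$
On $U$, every candidate loses some head-to-head comparison.

\begin{definition}[\embolden{Condorcet Method}]
A voting method $f$ is a \textbf{Condorcet method} if $f=e_j$ whenever $M\in C_j$. It is \textbf{pairwise} if it is a function of $M$. A \textbf{Gaussian Condorcet method} is a measurable $F\colon\R^d\to\Delta_k$ with $F=e_j$ on $C_j$ for each $j$.
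\end{definition}

We use the same notation for functions on $\R^d$ with the standard Gaussian measure $\gamma$. There $\Pi_j$ projects onto Hermite polynomials of degree $j$, and $T_\rho$ has kernel
\begin{equation}\label{mehler}
P_\rho(x,y)=(1-\rho^2)^{-d/2}\exp\Big(\frac{2\rho\langle x,y\rangle-\rho^2|x|^2-\rho^2|y|^2}{2(1-\rho^2)}\Big)
\end{equation}
with respect to $\gamma$. If $F$ is bounded, then $T_\rho F$ is real analytic.

A Gaussian Condorcet method $F$ defines a pairwise Condorcet method $F^{(n)}:=F(M)$. If $F$ is continuous almost everywhere, the Central Limit Theorem gives $S_\rho F^{(n)}\to S_\rho F$. The sequence $F^{(n)}$ then has low influences, since one ballot moves $M$ by $O(n^{-1/2})$. Let $\Max$ elect a maximizer $j$ of $\min_{l\neq j}m_{jl}$. Let $\Bla$ be the Gaussian Condorcet method that, outside $\bigcup_jC_j$, elects a maximizer of the \textbf{Borda score} $\sum_{l\neq j}m_{jl}$. Ties are broken uniformly.

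\begin{remark}\label{soft}
The Gaussian Condorcet methods form a convex, weakly compact subset of $L_2(\gamma)$. On it $S_\rho$ and $Q_\rho$ are weakly continuous, since $T_\rho$ is compact. So each attains its maximum on any nonempty closed convex subset. If the maximizer $F$ is unique and takes values in $\{e_j\}$, then every maximizing sequence $F_m$ satisfies $\dis(F_m,F)\to0$.

Also, $S_\rho F'\geq S_\rho F+2(F'-F,T_\rho F)$. So a maximizer $F$ of $S_\rho$ in any class maximizes the linear functional $F'\mapsto(F',T_\rho F)$ in that class.
\end{remark}

\subsection{From Ballots to Gaussians}

The functional $Q_\rho$ is chosen so that no information beyond the margins can increase its maximum. This is why our three-candidate optimality results need no assumption on influences.

\begin{lemma}\label{transfer}
Let $f_n$ be Condorcet methods. Fix $0<\rho<1$ and an almost everywhere continuous $G\colon\R^d\to\Delta_k$. There are random Gaussian Condorcet methods $F_n$ such that
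$$Q_\rho f_n\leq\E\, Q_\rho F_n+o(1),\qquad \dis(f_n,G(M))=\E\,\dis(F_n,G)+o(1).$$
\end{lemma}

\begin{proof}
Fix $0<\eta<1$ and an integer $D$ with $(1-\eta)^D\leq\eta$. Write $a\approx b$ if $\limsup_n|a-b|$ tends to zero with $\eta$. By diagonalization, it suffices to prove the assertions with errors $\approx0$.

Put $p:=\sum_{j\leq D}(1-\eta)^j\Pi_jf_n$. Then $Q_\rho p\approx Q_\rho f_n$ by \eqref{qdef}, and $\|p-T_{1-\eta}f_n\|\leq\eta$. If $H$ is bounded and almost everywhere continuous, Jensen's inequality and the Central Limit Theorem give $\|T_{1-\eta}[H(M)]-H(M)\|\approx0$. Hence $(p,H(M))\approx(f_n,H(M))$. Using $H=\sum_j1_{C_j}e_j$ and $H=G$, we obtain
\begin{equation}\label{three}
\E\,\dist(p,\Delta_k)^2\approx0,\qquad \E\sum_j1_{C_j}(M)(1-p_j)\approx0,\qquad (p,G(M))\approx(f_n,G(M)).
\end{equation}

Choose an orthonormal basis $\chi=(\chi_1,\ldots,\chi_{k!-1})$ of the mean zero functions on $\mathcal S_k$ such that $M=n^{-1/2}\sum_i(\chi_1,\ldots,\chi_d)(X_i)$. Then $p$ is a multilinear polynomial in the vectors $\chi(X_i)$. Since $\sum_i\Inf_i(p)\leq D$, the set $J:=\{i\colon\Inf_i(p)>n^{-1/4}\}$ has at most $Dn^{1/4}$ elements. So
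$$M':=(n-|J|)^{-1/2}\sum_{i\notin J}(\chi_1,\ldots,\chi_d)(X_i)$$
satisfies $\|M-M'\|\to0$. Replace $\chi(X_i)$, for $i\notin J$ only, by independent standard Gaussian vectors. This turns $(p,M')$ into a pair $(\widetilde p,Z)$, where $Z$ is a standard Gaussian in $\R^d$.

Make the replacements one at a time, and Taylor expand a test function with bounded third derivatives. The terms of order at most two agree in expectation. By hypercontractivity of bounded degree polynomials in these variables \cite[Section 3]{MOO}, the remainders total at most
$$C\sum_{i\notin J}\big(\Inf_i(p)+1/n\big)^{3/2}=O(n^{-1/8}),$$
with $C$ independent of $n$. Thus $(p,M)$ and $(\widetilde p,Z)$ have the same limit law along any subsequence where either converges. Hypercontractivity also bounds their fourth moments. So \eqref{three} remains true with $(\widetilde p,Z)$ on the left sides. Degrees and norms are preserved, so $Q_\rho\widetilde p=Q_\rho p$.

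Let $\widetilde F:=e_j$ when $Z\in C_j$, and otherwise let $\widetilde F$ be the point of $\Delta_k$ nearest to $\widetilde p$. Since $|q-e_j|^2\leq2(1-q_j)$ on $\Delta_k$, \eqref{three} gives $\|\widetilde F-\widetilde p\|\approx0$. Rotate the Gaussian variables so that the first $d$ of them are $Z$. Let $y$ consist of the other Gaussian variables and the ballots in $J$, and put $F_n:=\widetilde F(\cdot,y)$. A component of $\widetilde F$ with degree $a$ in $Z$ and degree $b$ in $y$ has weight $\rho^{\max(a+b,1)}$ in $Q_\rho\widetilde F$, and weight $\rho^{\max(a,1)}$ in $\E_yQ_\rho F_n$. Therefore $Q_\rho\widetilde F\leq\E_yQ_\rho F_n$, and both assertions follow.
\end{proof}

Lemma \ref{transfer} does not preserve neutrality. For pairwise methods there is a direct argument that does.

\begin{lemma}\label{local}
Let $f_n$ be neutral pairwise Condorcet methods, and let $\rho,G$ be as above. There are neutral Gaussian Condorcet methods $F_n$ with $S_\rho f_n=S_\rho F_n+o(1)$ and $\dis(f_n,G(M))=\dis(F_n,G)+o(1)$.
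\end{lemma}

\begin{proof}
Let $A\subset\R^d$ be the set of margin vectors of a single ballot, let $a\in A$, and let $\Lambda$ be the lattice generated by $A-A$. Then $M$ lies in $\Lambda_n:=n^{-1/2}(na+\Lambda)$, a set invariant under relabelings. Regard $f_n$ as a function on $\Lambda_n$, using $\Bla$ at points that $M$ cannot attain. Let $\pi_n\colon\R^d\to\Lambda_n$ be the nearest point map, defined almost everywhere.

The pair $(M(X),M(Y))$ is a normalized sum of i.i.d.\ vectors with support $A\times A$. By the lattice local limit theorem \cite[Section 22]{BR}, its law is within $o(1)$ in total variation of the law of $(\pi_nZ,\pi_nZ')$, where $Z,Z'$ are $\rho$-correlated standard Gaussians. Define $F_n$ by resetting $f_n\circ\pi_n$ to $e_j$ on each $C_j$. This changes it only within distance $O(n^{-1/2})$ of $\bigcup_j\partial C_j$.
\end{proof}

\section{Twisted Borda Count is the Stablest Neutral Pairwise Method}\label{sectw}

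In Sections \ref{sectw} to \ref{secmax} there are three candidates, indexed by $0,1,2$ modulo $3$. The margins $m_j:=m_{j,j+1}$ have pairwise covariance $-1/3$. So there are cylindrical coordinates $(r,\theta,z)$ on $\R^3$ with
\begin{equation}\label{coords}
m_j=\tfrac13\big(z+2\sqrt2\,r\cos(\theta+\pi/6-2\pi j/3)\big).
\end{equation}
Here $z=m_0+m_1+m_2$, and the Borda score of $j$ is $m_j-m_{j-1}=\sqrt{8/3}\,r\cos(\theta-2\pi j/3)$. A cyclic relabeling rotates $\theta$ by $2\pi/3$. Exchanging candidates $1$ and $2$ sends $(\theta,z)$ to $(-\theta,-z)$.

A \textbf{circle} will mean a set on which $p=(r,z)$ is constant, with $r>0$. Let $\mu$ be the law of $p$ under $\gamma$. Define $\beta\in[-\pi/2,\pi/2]$ by $\sin\beta=z/(2\sqrt2\,r)$, truncating the right side to $[-1,1]$. By \eqref{coords}, the set $C_0=\{m_0>0>m_2\}$ meets a circle in the arc with
\begin{equation}\label{arc}
\text{center }\ \mathrm{sign}(z)\min(|\beta|,\pi/6),\qquad\text{half-length }\ \min(\pi/3,\pi/2-|\beta|).
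\end{equation}

\begin{definition}[\embolden{Twisted Borda Count}]
Let $\phi(r,z)\in[-\pi/6,\pi/6]$ be measurable. The \textbf{twisted Borda count} $F^\phi$ elects $j$ when $\theta$ is within $\pi/3$ of $\phi(r,z)+2\pi j/3$. We call $\phi$ \textbf{admissible} if $F^\phi$ is a Gaussian Condorcet method.
\end{definition}

By \eqref{arc}, admissibility means that, for $z\geq0$,
\begin{equation}\label{adm}
\phi=\beta\quad\text{if }\beta\leq\pi/6,\qquad\qquad \pi/3-\beta\leq\phi\leq\pi/6\quad\text{if }\beta>\pi/6,
\end{equation}
and that $-\phi(r,-z)$ satisfies the same conditions. Black's method and maximin are both twisted Borda counts. Their angles are odd in $z$, and for $z\geq0$ they are
\begin{equation}\label{angles}
\phi_{\Bla}=\max\big(0,\min(\beta,\pi/3-\beta)\big),\qquad\phi_{\Max}=\min(\beta,\pi/6).
\end{equation}

\begin{theorem}[\embolden{Twisted Borda Count is Stablest}]\label{twthm}
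Let $k=3$ and $0<\rho<1$. Up to null sets, $S_\rho$ has a unique maximizer $\Tw_\rho$ among neutral Gaussian Condorcet methods.
\begin{itemize}
\item[(i)] $\Tw_\rho=F^\phi$ for an admissible $\phi$. It is the only twisted Borda count $F$ with an admissible angle that elects a maximizer of $j\mapsto T_\rho F_j(x)$ at almost every $x\in U$.
\item[(ii)] $\Tw_\rho(x)\in\{\Bla(x),\Max(x)\}$ for almost every $x$.
\item[(iii)] If $f_n$ are neutral pairwise Condorcet methods, then $\limsup_nS_\rho f_n\leq S_\rho\Tw_\rho$. Moreover $S_\rho f_n\to S_\rho\Tw_\rho$ if and only if $\dis(f_n,\Tw_\rho^{(n)})\to0$.
\end{itemize}
\end{theorem}

To define $\Tw_\rho^{(n)}$, we use the version of $\Tw_\rho$ that chooses uniformly among the maximizers in (i) at every point outside $\bigcup_jC_j$.

Let $\mathcal G$ be the class of measurable $g\colon\R^3\to[0,1]$ that equal $1$ on $C_0$ and have average $1/3$ on almost every circle. If $F$ is a neutral Gaussian Condorcet method, its coordinates are rotations of each other. So $F_0\in\mathcal G$ and $S_\rho F=3S_\rho F_0$. As in Remark \ref{soft}, $S_\rho$ has a maximizer in $\mathcal G$.

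\begin{lemma}\label{arclem}
Every maximizer $g$ of $S_\rho$ in $\mathcal G$ equals $F_0^\phi$ almost everywhere, for some admissible $\phi$.
\end{lemma}

\begin{proof}
For $\pi/6\leq\alpha\leq5\pi/6$, let $H_\alpha$ be the half space $\{\alpha-\pi<\theta<\alpha\}$, and let $\sigma_\alpha$ be the reflection $\theta\mapsto2\alpha-\theta$ across its boundary. Let $g^\alpha$ equal $\max(g,g\circ\sigma_\alpha)$ on $H_\alpha$, and $\min(g,g\circ\sigma_\alpha)$ elsewhere. All of the centers \eqref{arc} lie in $\overline{H_\alpha}$, so $\sigma_\alpha(C_0\setminus H_\alpha)\subset C_0$. Therefore $g^\alpha\in\mathcal G$.

The functions $g$ and $g^\alpha$ have the same even part under $\sigma_\alpha$. On $H_\alpha$, their odd parts are $v:=(g-g\circ\sigma_\alpha)/2$ and $|v|$. Hence
$$S_\rho g^\alpha-S_\rho g=2\int_{H_\alpha}\int_{H_\alpha}\big(|v(x)v(y)|-v(x)v(y)\big)\big(P_\rho(x,y)-P_\rho(x,\sigma_\alpha y)\big)\d\gamma(x)\d\gamma(y).$$
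The difference of kernels is strictly positive, so $v$ has one sign almost everywhere on $H_\alpha$. On circles with $|\beta|<\pi/6$, the constraints force $g=1_{C_0}$. There $v\geq0$ on $H_\alpha$, and $v$ is not identically zero. We conclude that $v\geq0$ on $H_\alpha$, and that $u:=T_\rho g$ satisfies $u>u\circ\sigma_\alpha$ everywhere on $H_\alpha$.

By Remark \ref{soft}, $g$ maximizes $(g',u)$ over $g'\in\mathcal G$. On each circle $u$ is analytic and nonconstant. So on almost every circle, $g$ is the indicator of $A:=C_0\cup\{u>\lambda\}$ for some $\lambda\leq\infty$. The set $A$ is open in the circle, has angular length $2\pi/3$, and satisfies
$$\sigma_\alpha(A\setminus H_\alpha)\subset A,\qquad\forall\,\pi/6\leq\alpha\leq5\pi/6.$$
Take angles in $(-\pi,\pi]$. If $\theta\in A$ and $\theta>\pi/6$, varying $\alpha$ shows that $A$ contains the interval $(\pi/3-\theta,\min(\theta,5\pi/3-\theta))$. Its length is $\min(2\theta-\pi/3,4\pi/3)$, so $\theta\leq\pi/2$. The mirror statement holds for $\theta<-\pi/6$.

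Write $\sup A=\pi/6+a$ and $\inf A=-\pi/6-b$. We have shown $a,b\leq\pi/3$. The length of $A$ gives $a+b\geq\pi/3$, and so $a,b\geq0$. We have also shown that $A$ contains
$$(\pi/6-a,\pi/6+a)\cup(-\pi/6-b,-\pi/6+b).$$
Since $a+b\geq\pi/3$, this union covers $(\inf A,\sup A)$ except for at most one point. Thus $a+b=\pi/3$, and $A$ is, up to a point, an arc with center $(a-b)/2\in[-\pi/6,\pi/6]$. It contains the arc \eqref{arc}, so its center is admissible.
\end{proof}

For points on circles $p=(r,z)$ and $q=(r',z')$ whose angles differ by $t$, the kernel \eqref{mehler} is $P_{pq}(t)=A_{pq}e^{\kappa_{pq}\cos t}$, where $A_{pq}>0$ and $\kappa_{pq}=\rho rr'/(1-\rho^2)$. Put $w_{pq}:=\kappa_{pq}\min_tP_{pq}(t)$. By the Mean Value Theorem,
\begin{equation}\label{mvt}
P_{pq}(t)-P_{pq}(t')\geq w_{pq}(\cos t-\cos t')\qquad\text{whenever }\cos t\geq\cos t'.
\end{equation}
In particular,
\begin{equation}\label{second}
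2P_{pq}(t)-P_{pq}(t+2\pi/3)-P_{pq}(t-2\pi/3)\geq3w_{pq}\cos t\geq\tfrac32w_{pq},\qquad\forall\,|t|\leq\pi/3.
\end{equation}

\begin{proof}[Proof of Theorem \ref{twthm}]
For any two angle functions,
\begin{equation}\label{jform}
\begin{gathered}
(F_0^\phi,T_\rho F_0^{\phi'})=\iint J_{pq}(\phi(p)-\phi'(q))\d\mu(p)\d\mu(q),\\
J_{pq}(t):=\frac1{4\pi^2}\int_{-\pi/3}^{\pi/3}\int_{-\pi/3}^{\pi/3}P_{pq}(t+a-b)\d a\d b.
\end{gathered}
\end{equation}
The left side of \eqref{second} is $-4\pi^2J_{pq}''(t)$. So $J_{pq}$ is even and strictly concave on $[-\pi/3,\pi/3]$. The admissible functions form a convex set, and $\phi\mapsto S_\rho F_0^\phi$ is concave on it. By strict concavity two maximizers differ by a constant, which is zero by the first condition in \eqref{adm}. By Lemma \ref{arclem}, $\mathcal G$ therefore has a unique maximizer $F_0^\phi$.

Exchanging candidates $1$ and $2$ preserves $\mathcal G$ and $S_\rho$, so $\phi$ is odd in $z$. Thus $F^\phi$ is neutral, and it is the unique neutral maximizer $\Tw_\rho$.

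(i) Let $u:=T_\rho F^\phi$. Choosing uniformly among the maximizers of $u_j$ outside $\bigcup_jC_j$ defines a neutral Gaussian Condorcet method. It is continuous almost everywhere, since $u_i-u_j$ is analytic and nonzero for $i\neq j$. By Remark \ref{soft} it equals $F^\phi$ almost everywhere.

Conversely, suppose an admissible $\psi$ has the property in (i), and put $\psi_t:=(1-t)\psi+t\phi$. Then $(F^{\psi_t}-F^\psi,T_\rho F^\psi)\leq0$ for $0\leq t\leq1$. We may differentiate under the integral in \eqref{jform}, since $|J_{pq}'|$ is bounded by the angular average of $P_{pq}$. By symmetry, the derivative of $S_\rho F^{\psi_t}$ at $t=0$ is twice that of $(F^{\psi_t},T_\rho F^\psi)$, so it is nonpositive. Concavity gives $S_\rho F^\phi\leq S_\rho F^\psi$, and so $\psi=\phi$.

(ii) Since $\phi$ is odd, with $\nu_{pq}:=e^{-2\rho zz'/(1-\rho^2)}$ we have
$$S_\rho F_0^\phi=2\iint_{z,z'>0}\Big(J_{pq}(\phi(p)-\phi(q))+\nu_{pq}J_{pq}(\phi(p)+\phi(q))\Big)\d\mu(p)\d\mu(q).$$
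Here $\nu_{pq}\leq1$, and $J_{pq}(t)$ decreases with $|t|$. So replacing $\phi$ by $\mathrm{sign}(z)|\phi|$ does not decrease the integrand. This replacement preserves \eqref{adm}. By uniqueness, $\phi\geq0$ for $z>0$, and then $\phi_{\Bla}\leq\phi\leq\phi_{\Max}$ by \eqref{adm} and \eqref{angles}. As the angle moves through this interval, whose length is at most $\pi/6$, the winner at a given point changes at most once.

(iii) Apply Lemma \ref{local} with $G=\Tw_\rho$, and Remark \ref{soft}. For the converse implication, use $\|f-g\|^2\leq2\,\dis(f,g)$.
\end{proof}

\section{All Balanced Methods at Small Correlations}

\begin{theorem}[\embolden{Twisted Borda Count is Stablest, Small Correlations}]\label{smallthm}
Let $k=3$. There is $\rho_0>0$ such that the following holds for $0<\rho<\rho_0$. If $f_n$ are balanced Condorcet methods, then $\limsup_nS_\rho f_n\leq S_\rho\Tw_\rho$. Moreover $S_\rho f_n\to S_\rho\Tw_\rho$ if and only if $\dis(f_n,\Tw_\rho^{(n)})\to0$.

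As $\rho\to0$, we have $\dis(\Tw_\rho,\Bla)\to0$.
\end{theorem}

The proof uses the narrowness of $U$. By \eqref{coords}, the slice of $U$ at height $z$ is an equilateral triangle centered on the axis, with side $3|z|/\sqrt6$. For $\delta\geq0$, let $U_\delta$ be obtained by dilating each slice to have side $3\ell$, where $\ell=\ell(z):=|z|/\sqrt6+\delta$. Use the orthonormal coordinates
$$s:=r\sin(\pi/3-\theta),\qquad t:=r\cos(\pi/3-\theta).$$
Candidates $0$ and $1$ have equal Borda scores when $s=0$.

\begin{lemma}\label{levelone}
Let $g\colon\R^3\to[-1,1]$ vanish outside $U_\delta$. Suppose $g\geq0$ where $|\theta|<\pi/3$, $g\leq0$ where $\pi/3<\theta<\pi$, and $g=0$ on the remaining sector. If $\delta$ is smaller than an absolute constant, then
$$\|\Pi_0g\|^2+\|\Pi_1g\|^2\leq.35\int gs\d\gamma.$$
\end{lemma}

\begin{proof}
Fix $z>0$. (The case $z<0$ follows by replacing $(s,g)$ with $(-s,-g)$.) The slice of $U_\delta$ is $\{s>-h,\ |t|<\ell-s/\sqrt3\}$, where $h:=\sqrt3\,\ell/2$. The union of the two sectors is $\{t>-|s|/\sqrt3\}$. Let $V$ be the intersection of these two sets, and put $\tau:=|s|/h$. For fixed $s$, the length of the section of $V$ is
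$$\ell(1+\tau)\quad\text{if }s<0,\ \tau<1,\qquad\qquad\ell\min(1,2-\tau)\quad\text{if }s>0,\ \tau<2,$$
and it is zero otherwise. Also $-\ell/2\leq t\leq3\ell/2$ on $V$.

Put $G:=ge^{-r^2/2}$ and $\Lambda:=\iint Gs=\iint|Gs|$, integrating with respect to Lebesgue measure on the slice. We claim that
\begin{equation}\label{slices}
\Big(\iint G\Big)^2\leq\frac{27}{10}\ell\Lambda,\qquad\Big(\iint Gt\Big)^2\leq\frac73\ell^3\Lambda,\qquad\Big(\iint Gs\Big)^2\leq\frac32\ell^3\Lambda.
\end{equation}

For the first inequality, the two sides of $s=0$ contribute opposite signs, so we may treat them separately. Since $|G|\leq1$, a given mass contributes least to $\Lambda$ when it fills the sections nearest to $s=0$. On the side $s<0$, filling up to level $\tau\leq1$ gives mass $\ell h(\tau+\tau^2/2)$ and contribution $\ell h^2(\tau^2/2+\tau^3/3)$. The squared mass divided by the contribution is
$$2\ell\,\frac{(1+\tau/2)^2}{1+2\tau/3}\leq\frac{27}{10}\ell.$$
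On the side $s>0$ the sections have length at most $\ell$, so this ratio is at most $2\ell$.

For the second inequality, the same reasoning gives $(\int G\d s)^2\leq2\int Gs\d s$ for each $t$. Apply Cauchy--Schwarz, using $\int_{-\ell/2}^{3\ell/2}t^2\d t=7\ell^3/6$. The third inequality holds since $\Lambda\leq\iint_V|s|=2\ell h^2=3\ell^3/2$.

Now integrate \eqref{slices} over the standard Gaussian variable $z$, using Cauchy--Schwarz again. With $\lambda:=\int gs\d\gamma=\E\Lambda/(2\pi)$ and $a^2+b^2=1$, we get
$$\big(\E(a+bz)g\big)^2\leq\frac{27}{10}\cdot\frac{a^2\,\E\ell+b^2\,\E z^2\ell}{2\pi}\lambda,\qquad(\E gt)^2+(\E gs)^2\leq\frac{23}6\cdot\frac{\E\ell^3}{2\pi}\lambda.$$
The functions $1,z,s,t$ are an orthonormal basis of the affine functions, and $\E|z|\leq\E|z|^3=2\sqrt{2/\pi}$. So at $\delta=0$ the resulting constant is
$$\frac{2\sqrt{2/\pi}}{2\pi\sqrt6}\Big(\frac{27}{10}+\frac{23}{36}\Big)<.347.$$
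The constant depends continuously on $\delta$.
\end{proof}

In the rest of this section, $\Tw_\rho=F^\phi$ and $u:=T_\rho F^\phi$. The letters $c,C$ denote positive absolute constants.

\begin{lemma}\label{gap}
Let $0<\rho\leq1/4$. On each circle $p$ there is an angle $\theta_p\in[\pi/6,\pi/2]$ such that, at each point $x$ of this circle with $-\pi/2\leq\theta\leq7\pi/6$,
$$|u_0(x)-u_1(x)|\geq c\rho re^{-|x|^2/8}|\theta-\theta_p|.$$
\end{lemma}

\begin{proof}
We have $u_1-u_0=\int D_{pq}(\theta-\pi/3-\phi(q))\d\mu(q)$, where
$$D_{pq}(a):=\frac1{2\pi}\int_0^{2\pi/3}\big(P_{pq}(a-v)-P_{pq}(a+v)\big)\d v.$$
This function is odd. By \eqref{mvt}, $D_{pq}(a)\geq cw_{pq}\sin a$ for $0\leq a\leq\pi$. By \eqref{second}, $D_{pq}'(a)\geq cw_{pq}$ for $|a|\leq\pi/3$.

Let $K$ be the set of circles $q=(r',z')$ with $1\leq r'\leq2$ and $|z'|\leq1/2$. For $q\in K$, \eqref{adm} gives $|\phi(q)|\leq\pi/12$, and \eqref{mehler} gives $w_{pq}\geq cw$, where $w:=\rho re^{-|x|^2/8}$. It follows that $u_1-u_0$ has $\theta$-derivative at least $cw$ on $[\pi/6,\pi/2]$, is at least $cw$ on $[\pi/2,7\pi/6]$, and is at most $-cw$ on $[-\pi/2,\pi/6]$. In each case, circles outside $K$ contribute with the correct sign, since $|\phi|\leq\pi/6$. Let $\theta_p$ be the zero of $u_1-u_0$ in $[\pi/6,\pi/2]$.
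\end{proof}

\begin{proof}[Proof of Theorem \ref{smallthm}]
We will show that, for small $\rho$, $F^\phi$ is the unique maximizer of $Q_\rho$ among all Gaussian Condorcet methods. Balanced methods satisfy $S_\rho=Q_\rho+(1-\rho)/3$, so the assertions about $f_n$ then follow from Lemma \ref{transfer} and Remark \ref{soft}.

\emph{Step 1. Expansion of $u$.} By neutrality, $\Pi_1F_j^\phi=br\cos(\theta-2\pi j/3)$, where $b=\int F_0^\phi\,r\cos\theta\d\gamma\leq1$. Since $F_0^\phi$ is supported where $\cos\theta\geq0$, the divergence theorem on the wedge $C_0$ gives
\begin{equation}\label{bbound}
b\geq\int_{C_0}r\cos\theta\d\gamma=\frac{\sqrt{8/3}}{2\sqrt{2\pi}}=\frac1{\sqrt{3\pi}}.
\end{equation}
Since $\sum_ju_j=1$, we can define a map $\Theta(r,\theta,z):=(\widetilde r,\widetilde\theta,z)$ of $\R^3$ by
$$u_j=1/3+\rho b\widetilde r\cos(\widetilde\theta-2\pi j/3),\qquad j=0,1,2.$$
Then $u_0-u_1=\sqrt3\,\rho b\,(s\circ\Theta)$. Let $B_R$ be the ball of radius $R$ centered at the origin. Taylor expansion of \eqref{mehler} in $\rho$ gives $T_\rho F=\Pi_0F+\rho\Pi_1F+O_R(\rho^2)$ in $C^1(B_R)$, uniformly over $|F|\leq1$. So, in Cartesian coordinates,
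\begin{equation}\label{theta}
\Theta=\mathrm{id}+O_R(\rho)\qquad\text{in }C^1(B_R).
\end{equation}
By Theorem \ref{twthm}(i), the winner at $x\in U$ is the Borda winner at $\Theta(x)$. So $\Tw_\rho\to\Bla$ almost everywhere as $\rho\to0$.

\emph{Step 2. Reduction to a pair of candidates.} Let $F$ be any Gaussian Condorcet method, and put $g_j:=F_{j+1}F_j^\phi-F_jF_{j+1}^\phi$. These functions vanish almost everywhere outside $U$, and
$$F-F^\phi=\sum_jg_j\cdot(e_{j+1}-e_j).$$
By Theorem \ref{twthm}(i), $g_j(u_j-u_{j+1})\geq0$. Define $\lambda_j\geq0$ by $\int g_j(u_j-u_{j+1})\d\gamma=\sqrt3\,\rho b\lambda_j$. We have $Q_\rho(F-F^\phi)=3\sum_jQ_\rho g_j-Q_\rho(\sum_jg_j)$, and $F-F^\phi$ is pointwise orthogonal to $\E F^\phi$. Using \eqref{bbound},
\begin{equation}\label{expand}
Q_\rho F-Q_\rho F^\phi=2(F-F^\phi,u)+Q_\rho(F-F^\phi)\leq\sum_j\Big(3Q_\rho g_j-\frac2{\sqrt\pi}\rho\lambda_j\Big).
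\end{equation}
Now $3(.37)<2/\sqrt\pi$, and $\lambda_j>0$ unless $g_j=0$ almost everywhere. So it suffices to show that $Q_\rho g_j\leq.37\rho\lambda_j$. By symmetry, consider $g:=g_0$ and $\lambda:=\lambda_0$.

\emph{Step 3. Distant points and high degrees.} Let $\rho\leq1/4$. The function $g$ is supported where $-\pi/2\leq\theta\leq7\pi/6$. Since $|g|\leq1$, on each circle $(\int|g|\d\theta)^2\leq4\int|g||\theta-\theta_p|\d\theta$. By Lemma \ref{gap} and Cauchy--Schwarz, for any $R\geq0$,
\begin{equation}\label{tail}
\Big(\int_{|x|>R}|g|e^{|x|^2/8}\d\gamma\Big)^2\leq C\lambda\int_{|x|>R}r^{-1}e^{3|x|^2/8}\d\gamma.
\end{equation}
The last integral is finite at $R=0$, and it tends to zero as $R\to\infty$. By \eqref{mehler}, $P_{1/4}(x,y)\leq Ce^{(|x|^2+|y|^2)/10}$. So \eqref{tail} with $R=0$ gives
\begin{equation}\label{high}
\sum_{j\geq2}\rho^j\|\Pi_jg\|^2\leq16\rho^2S_{1/4}g\leq C\rho^2\lambda.
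\end{equation}

\emph{Step 4. Degrees zero and one.} Fix $R$ and let $\rho$ be small. By \eqref{theta}, $\Theta$ is a diffeomorphism of $B_R$ onto its image. It pushes the signed measure $g1_{B_R}\gamma$ forward to a measure $\widetilde g\gamma$, where $|\widetilde g|\leq1+O_R(\rho)$ and $\widetilde g$ is supported in $U_\delta$ with $\delta=O_R(\rho)$. Where $g>0$ the largest coordinate of $u$ is $u_0$, and where $g<0$ it is $u_1$. So $\widetilde g$ has the signs required in Lemma \ref{levelone}. Also $\int\widetilde gs\d\gamma=\int_{B_R}g\cdot(s\circ\Theta)\d\gamma\leq\lambda$.

Let $A$ be an affine function with $\|A\|=1$. Lemma \ref{levelone}, applied to $\widetilde g/(1+O_R(\rho))$, gives
$$\Big(\int_{B_R}g\cdot(A\circ\Theta)\d\gamma\Big)^2\leq(.35+O_R(\rho))\lambda.$$
On $B_R$ we have $|A-A\circ\Theta|=O_R(\rho)$, and everywhere $|A|\leq Ce^{|x|^2/8}$. So by \eqref{tail},
$$\Big|\int gA\d\gamma\Big|\leq\big(\sqrt{.35}+O_R(\rho)+o_{R\to\infty}(1)\big)\sqrt\lambda.$$
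All bounds are uniform in $F$ and $A$. Choosing $R$ large and then $\rho$ small gives $\|\Pi_0g\|^2+\|\Pi_1g\|^2\leq.36\lambda$. With \eqref{qdef} and \eqref{high}, we get $Q_\rho g\leq.37\rho\lambda$ for all sufficiently small $\rho$.
\end{proof}

\section{Maximin is Stablest to Leading Order}\label{secmax}

\begin{theorem}[\embolden{Maximin is Stablest to Leading Order}]\label{maxthm}
Let $k=3$, and define $c_*$ by \eqref{cstar}. Then $1-S_{1-\epsilon}\Max=(c_*+o(1))\sqrt\epsilon$ as $\epsilon\to0$. For each $\delta>0$ there are $\eta,\epsilon_0>0$ such that, for $0<\epsilon<\epsilon_0$ and $n\geq n_0(\epsilon,\delta)$, every Condorcet method $f$ with $n$ voters satisfies
$$1-S_{1-\epsilon}f\geq(c_*-\delta)\sqrt\epsilon.$$
If also $\dis(f,\Max^{(n)})\geq\delta$, then $1-S_{1-\epsilon}f\geq(c_*+\eta)\sqrt\epsilon$.

As $\rho\to1$, we have $\dis(\Tw_\rho,\Max)\to0$.
\end{theorem}

Let $\Per(\Omega)$ be the Gaussian perimeter of $\Omega\subset\R^3$, that is, the total variation of $1_\Omega$ weighted by the Gaussian density.

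\begin{lemma}\label{steiner}
Let $\Omega_0,\Omega_1,\Omega_2$ be a measurable partition of $\R^3$ with $C_j\subset\Omega_j$ for each $j$. Then $\sum_j\Per(\Omega_j)\geq\sqrt\pi\,c_*$. Equality holds exactly when the $\Omega_j$ are the winning regions of $\Max$, up to null sets.
\end{lemma}

\begin{proof}
We first work on the unit sphere. The set $\overline U$ meets it in two disjoint closed equilateral triangles $P$ and $-P$, with sides $\pi/3$. By \eqref{coords}, the distance from the center of $P$ to each vertex is $\alpha_*:=\arctan(1/\sqrt2)$. The regions $C_j$ and $C_{j+1}$ share an arc of length $2\pi/3$, which joins a vertex $a_j$ of $P$ to a vertex of $-P$.

Let $E_0,E_1,E_2$ partition the sphere into sets of finite perimeter, with $E_j$ containing the trace of $C_j$. Let $\Sigma$ be the union of their reduced boundaries. The length of $\Sigma$ is half the sum of the three perimeters, and outside $P\cup(-P)$ it consists of the three shared arcs.

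The oriented boundary of $E_j$ is an integral cycle. So its restriction to $P$ is an integral $1$-current with boundary $\pm(\delta_{a_j}-\delta_{a_{j-1}})$. Such a current decomposes, with additive lengths, into a simple curve between these two points and closed curves \cite[4.2.25]{Fed}. Thus, up to a set of length zero, $\Sigma\cap P$ contains a simple curve $\Gamma_j$ from $a_{j-1}$ to $a_j$. Follow $\Gamma_1$ backwards from $a_1$ until it first meets $\Gamma_0$, at a point $y$. Then
$$\mathrm{length}(\Sigma\cap P)\geq\dist(y,a_0)+\dist(y,a_1)+\dist(y,a_2).$$
The diameter of $P$ is less than $\pi/2$. So each of these spherical distances is convex in $y\in P$, and strictly convex along any geodesic whose great circle misses the corresponding vertex. Their sum is therefore strictly convex. By symmetry its unique minimum is $3\alpha_*$, attained at the center.

The same argument applies to $-P$, so $\Sigma$ has length at least $2\pi+6\alpha_*$. If equality holds, then up to a null set $\Sigma$ consists of the three shared arcs and the six segments from centers to vertices. The complement of these curves has three components, and each $1_{E_j}$ is constant on each component. By \eqref{angles}, the components are the maximin regions.

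Finally, discarding the radial part of the gradient gives
$$\Per(\Omega)\geq(2\pi)^{-3/2}\int_0^\infty\Per_{S^2}\big((R^{-1}\Omega)\cap S^2\big)\,Re^{-R^2/2}\d R,$$
with equality for cones. So $\sum_j\Per(\Omega_j)\geq2(2\pi)^{-3/2}(2\pi+6\alpha_*)=\sqrt\pi\,c_*$. Equality forces the maximin partition on almost every sphere.
\end{proof}

\begin{prop}\label{limit}
Let $\rho_m\to1$, and let $F^m$ be Gaussian Condorcet methods for three candidates. Then $\liminf_m(1-S_{\rho_m}F^m)/\sqrt{1-\rho_m}\geq c_*$. If the ratio tends to $c_*$, then $\dis(F^m,\Max)\to0$.
\end{prop}

\begin{proof}
Pass to a subsequence along which the ratio has a finite limit, and suppress $m$. Let $\Phi$ be the standard Gaussian distribution function, let $I:=\Phi'\circ\Phi^{-1}$, and put $v:=T_{\sqrt\rho}F$. The gradient bound of Bakry and Ledoux \cite{BL} for $[0,1]$-valued functions says
$$|\nabla v_j|\leq\sqrt{\rho/(1-\rho)}\,I(v_j).$$
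Define $\psi(a):=\sqrt\pi\int_0^at(1-t)/I(t)\d t$. Since $\int_\R\Phi(1-\Phi)=1/\sqrt\pi$, the function $\psi$ is an increasing homeomorphism of $[0,1]$. Then
\begin{equation}\label{modica}
1-S_\rho F=\sum_j\int v_j(1-v_j)\d\gamma\geq\sqrt{\frac{1-\rho}\pi}\sum_j\int|\nabla\psi(v_j)|\d\gamma.
\end{equation}
So the functions $\psi(v_j)$ have uniformly bounded variation on each ball. Along a further subsequence they converge almost everywhere, and so do the $v_j$. The middle term of \eqref{modica} tends to zero, so the limits are the indicators of a partition $\Omega_0,\Omega_1,\Omega_2$. Moreover
$$\|F-v\|^2=\|F\|^2-2S_{\sqrt\rho}F+S_\rho F\leq1-S_\rho F\to0.$$
Hence $F_j\to1_{\Omega_j}$ in $L_2(\gamma)$, and $C_j\subset\Omega_j$ up to null sets. By \eqref{modica} and lower semicontinuity of total variation, the limit of the ratio is at least $\pi^{-1/2}\sum_j\Per(\Omega_j)$. Lemma \ref{steiner} gives both assertions.
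\end{proof}

\begin{proof}[Proof of Theorem \ref{maxthm}]
For $\rho$-correlated standard Gaussians $Z,Z'$, Ledoux's inequality \cite{Led} states that $\P(Z\in\Omega,Z'\notin\Omega)\leq\Per(\Omega)\arccos(\rho)/\sqrt{2\pi}$. Sum over the maximin regions, and use $\arccos(1-\epsilon)\sim\sqrt{2\epsilon}$. With Lemma \ref{steiner} and Proposition \ref{limit}, this gives the asymptotics for $\Max$. Since $S_\rho\Tw_\rho\geq S_\rho\Max$, Proposition \ref{limit} also gives $\dis(\Tw_\rho,\Max)\to0$.

Fix $\delta>0$. By Proposition \ref{limit}, there is $\eta_1>0$ such that, uniformly over Gaussian Condorcet methods $F$,
$$\frac{1-S_{1-\epsilon}F}{\sqrt\epsilon}\geq c_*-o_{\epsilon\to0}(1)+\eta_11_{\{\dis(F,\Max)\geq\delta/2\}}.$$
Given any Condorcet methods $f_n$, apply Lemma \ref{transfer} with $\rho=1-\epsilon$ and $G=\Max$. Since $Q_\rho\leq S_\rho\leq Q_\rho+\epsilon$,
$$1-S_\rho f_n\geq\E(1-S_\rho F_n)-\epsilon-o_{n\to\infty}(1).$$
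If $\dis(f_n,\Max^{(n)})\geq\delta$, then $\dis(F_n,\Max)\geq\delta/2$ with probability at least $\delta/2-o_{n\to\infty}(1)$. The theorem follows with $\eta:=\eta_1\delta/4$.
\end{proof}

\section{Black's Method is Stablest to First Order}\label{secblack}

We now return to candidates $1,\ldots,k$, for any $k\geq3$.

\begin{theorem}[\embolden{Black's Method is Stablest to First Order}]\label{blathm}
Let $k\geq3$, and let $f_n$ be neutral Condorcet methods with low influences. Then $\limsup_nW(f_n)\leq W(\Bla)$. If $W(f_n)\to W(\Bla)$, then $\dis(f_n,\Bla^{(n)})\to0$. In particular, by \eqref{first},
$$\limsup_{n\to\infty}S_\rho f_n\leq S_\rho\Bla+\rho^2,\qquad\forall\,0<\rho<1.$$
\end{theorem}

The following limit is also used in Section \ref{secno}. Let $f_n$ be any Condorcet methods with low influences. Then $L^n:=\Pi_1f_n$ is a sum of independent mean zero vectors, the $i$th of which is bounded by $(k!\,\Inf_i(f_n))^{1/2}$. By the Central Limit Theorem, any subsequence has a further subsequence along which $(f_n,L^n,M)$ converges in law to some $(f,L,Z)$, with $(L,Z)$ jointly Gaussian. We have $f=e_j$ almost surely on $\{Z\in C_j\}$, and
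\begin{equation}\label{wlim}
w:=\lim W(f_n)=\E|L|^2=\E\langle f,L\rangle.
\end{equation}

\begin{proof}[Proof of Theorem \ref{blathm}]
Let $V\subset\R^k$ be the hyperplane of vectors with sum zero. Let $B$ be the vector of Borda scores of $Z$, scaled to be a standard Gaussian in $V$. A linear function of the margins that is invariant under relabelings fixing $j$ is a multiple of $B_j$. Indeed, for $i,l\neq j$, exchanging $i$ and $l$ shows that $m_{il}$ has coefficient zero, and that $m_{ji},m_{jl}$ have equal coefficients. So $\Pi_1\Bla$ is a multiple of $B$, and
\begin{equation}\label{wbla}
W(\Bla)=(\Bla,B)^2/(k-1).
\end{equation}
This is positive, since Black's winner almost surely has a positive Borda score.

Take a limit as in \eqref{wlim}. We may assume $w>0$. By neutrality, the law of $(L,Z)$ is invariant under relabelings. So $L=\sqrt{w/(k-1)}\,N$ for a standard Gaussian $N$ in $V$, and $\E[N\,|\,Z]=tB$ for some $-1\leq t\leq1$. In law, we may therefore write
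$$N=tB+\sqrt{1-t^2}\,B',$$
where $B'$ is a standard Gaussian in $V$, independent of $Z$. The Condorcet constraint gives
\begin{equation}\label{vt}
\sqrt{(k-1)w}=\E\langle f,N\rangle\leq v(t):=\E\max_jN_j-k\,\E\big[1_{C_1}(Z)(\max_jN_j-N_1)\big].
\end{equation}
Note that $v(1)=(\Bla,B)$. We claim that $v$ is strictly increasing.

The first term of $v(t)$ does not depend on $t$. For $i,j\geq2$, put $\xi_i:=m_{1i}(Z)$ and $\zeta_j:=N_1-N_j$. The laws of $\xi$ and of $\zeta$ do not depend on $t$. The covariance of $m_{1i}$ with the Borda score of $j$ is $(k+1)/3$ for $j=1$, is $-(k+1)/3$ for $j=i$, and is zero otherwise. So $\E\xi_i\zeta_j=tc_{ij}$, with every $c_{ij}>0$.

The last expectation in \eqref{vt} is $\E\,a(\xi)b(\zeta)$, where $a$ is the indicator of the positive orthant and $b(\zeta):=\max(0,-\zeta_2,\ldots,-\zeta_k)$. For $|t|<1$, the pair $(\xi,\zeta)$ has a positive density $p_t$, and $\partial_tp_t=\sum_{i,j}c_{ij}\partial_{\xi_i}\partial_{\zeta_j}p_t$. Integrating by parts,
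$$\frac{\mathrm d}{\mathrm dt}\E\,a(\xi)b(\zeta)=\sum_{i,j}c_{ij}\int(\partial_ia)(\partial_jb)\,p_t<0,$$
since $\partial_ia$ is a nonzero positive measure and $\partial_jb$ is a nonzero nonpositive function. As $v$ is continuous on $[-1,1]$, the claim follows.

Now \eqref{wbla} and \eqref{vt} give $w\leq W(\Bla)$. Equality forces $t=1$ and equality in \eqref{vt}, so that $f=\Bla(Z)$ almost surely. This holds for every subsequential limit, which proves the theorem.
\end{proof}

\section{No Condorcet Method is Always Stablest}\label{secno}

Let $f_n$ be balanced Condorcet methods with low influences. We say this sequence is \textbf{stablest at $\rho$} if $\liminf_nS_\rho f_n\geq\limsup_nS_\rho g_n$ for every sequence $g_n$ of balanced Condorcet methods with low influences.

\begin{theorem}[\embolden{No Condorcet Method is Always Stablest}]\label{nothm}
Let $k\geq3$, and let $f_n$ be balanced Condorcet methods with low influences. The set of $\rho\in(0,1)$ at which $f_n$ is stablest cannot accumulate at both $0$ and $1$.
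\end{theorem}

In this section we adjoin $k$ further Gaussian coordinates to the margins, and regard $C_j$ and $U$ as cylinders in $\R^{d+k}$. Let $\mathcal B$ be the class of balanced measurable $F\colon\R^{d+k}\to\Delta_k$ that equal $e_j$ on each $C_j$. Each such $F$ gives every candidate mass $\gamma(U)/k>0$ in $U$.

\begin{lemma}\label{aux}
Let $0<\rho<1$.
\begin{itemize}
\item[(i)] For each $F\in\mathcal B$, there are balanced Condorcet methods $g_n$ with low influences such that $S_\rho g_n\to S_\rho F$.
\item[(ii)] Let $v\in L_2(\gamma;\R^k)$. If $F$ maximizes $(F,v)$ in $\mathcal B$, then there is $b\in\R^k$ such that, almost everywhere on $U$, $F$ is supported on the maximizers of $v_j+b_j$.
\item[(iii)] If $k\geq4$, then $U$ is connected.
\end{itemize}
\end{lemma}

\begin{proof}
(i) With $\chi_1$ as in Lemma \ref{transfer}, adjoin to $M$ the statistics $\sqrt{2/n}\sum_i\cos(2\pi ai/n)\chi_1(X_i)$ for $1\leq a\leq k$. The resulting vectors at $X$ and $Y$ converge to $\rho$-correlated standard Gaussians in $\R^{d+k}$. Approximate $F$ outside $\bigcup_jC_j$ by continuous $\Delta_k$-valued functions, evaluate at these vectors, and diagonalize. This gives Condorcet methods with low influences, with the right limiting stability, and with means tending to $(1/k,\ldots,1/k)$. The event that there is no Condorcet winner has probability bounded below. On that event, mixing in a suitable constant distribution with weight $o(1)$ gives exact balance.

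(ii) The maximum of $(F,v)$ with prescribed masses $\int_UF_j\d\gamma$ is a concave function on the simplex of possible masses. Let $-b$ be a supergradient at the barycenter. Then $F$ maximizes $\int_U\langle F,v+b\rangle\d\gamma$ with no constraint on the masses.

(iii) Each open orthant of margins corresponds to a tournament. The orthants of tournaments with no Condorcet winner are dense in $U$. If two such tournaments differ in one edge, the relative interior of their common wall lies in $U$. So it suffices to connect these tournaments by single edge reversals that never create a Condorcet winner.

Each of them contains a cycle $a\to b\to c\to a$, where an arrow points to the loser. We may reverse edges one at a time until $a,b,c$ beat all other candidates, and then arrange the edges among the others as we wish. So all those containing a given $3$-cycle are connected to each other. Next, for any fourth candidate $e$, we may reverse $a\to e$, which produces the cycle $a\to b\to e\to a$. Thus any vertex of the cycle can be replaced by an unused candidate. When $k\geq4$, these moves connect all oriented $3$-cycles.
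\end{proof}

\begin{proof}[Proof of Theorem \ref{nothm}]
Suppose the set accumulates at both $0$ and $1$. If $k=3$, Theorem \ref{smallthm} gives $\dis(f_n,\Tw_\rho^{(n)})\to0$ for arbitrarily small $\rho$, and hence $\dis(f_n,\Bla^{(n)})\to0$. By \eqref{angles}, $\dis(\Bla,\Max)>0$. Theorem \ref{maxthm} then shows that maximin is strictly stabler than $f_n$ for all $\rho$ near $1$, a contradiction. From now on let $k\geq4$.

\emph{Step 1. Small correlations force a polyhedral limit.} Take a limit $(f,L,Z)$ as in \eqref{wlim}. Enlarging the probability space, write $L$ as a linear function of a standard Gaussian $x\in\R^{d+k}$ whose first $d$ coordinates are $Z$. Then $F:=\E[f\,|\,x]$ belongs to $\mathcal B$, and $(F,L)=\|L\|^2=w$.

By Lemma \ref{aux}(i), \eqref{first} and optimality as $\rho\to0$, every $F'\in\mathcal B$ satisfies $W(F')\leq w$. In particular $w>0$. By Cauchy--Schwarz $(F',L)\leq w$, with equality only if $\Pi_1F'=L$. So $F$ maximizes $(F',L)$. By Lemma \ref{aux}(ii), on $U$ it is supported on the maximizers of certain affine functions $s_j:=L_j+b_j$.

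These affine functions are distinct. Suppose instead that $s_i=s_j$ with $i\neq j$. For small $\delta>0$, choose subsets $A\subset U\cap\{F_i>\delta\}$ and $A'\subset U\cap\{F_j>\delta\}$ of equal positive measure, on opposite sides of a hyperplane. Then $F+\delta(1_A-1_{A'})(e_j-e_i)$ is another maximizer in $\mathcal B$, with a different degree one part. This is impossible.

Let $D_j:=\{s_j>s_i\ \forall\,i\neq j\}$. Then $F_j$ is the indicator of the polyhedral set $\Omega_j:=C_j\cup(D_j\cap U)$, and every $D_j$ meets $U$. Since $F$ takes extreme values of $\Delta_k$, we have $f=F(x)$ almost surely. Also $F(x)=\Psi(Z,L)$ for a function $\Psi$ that is almost surely continuous at $(Z,L)$. So $\|f_n-\Psi(M,L^n)\|\to0$ along our subsequence, and the Central Limit Theorem gives $S_\rho f_n\to S_\rho F$ along it, for every $\rho$. By Lemma \ref{aux}(i), $F$ maximizes $S_\rho$ in $\mathcal B$ for a sequence $\rho\to1$.

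\emph{Step 2. Large correlations constrain the densities.} For each such $\rho$, Remark \ref{soft}, Lemma \ref{aux}(ii) and continuity give constants $b_j(\rho)$ with
\begin{equation}\label{euler}
T_\rho F_i(x)+b_i(\rho)\geq T_\rho F_l(x)+b_l(\rho),\qquad\forall\,x\in\overline{D_i\cap U},\quad\forall\,i,l.
\end{equation}
Near any $x$, the set $\Omega_j$ agrees with a cone with apex $x$. Since $|x-\rho x|=o(\sqrt{1-\rho^2})$, the value $T_\rho F_j(x)$ tends to the Lebesgue density $\vartheta_j(x)$ of $\Omega_j$ at $x$.

If $D_i$ and $D_j$ share a facet that meets $U$, then $\vartheta_i=\vartheta_j=1/2$ at a relative interior point of that facet in $U$. So $b_i(\rho)-b_j(\rho)\to0$ by \eqref{euler}. The connected open set $U$ remains connected when faces of codimension at least two are removed. So chains of such facets link all the sets $D_j$, and all differences $b_i(\rho)-b_j(\rho)$ tend to zero. Therefore
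\begin{equation}\label{density}
\vartheta_i(x)\geq\vartheta_l(x),\qquad\forall\,x\in\overline{D_i\cap U},\quad\forall\,i,l.
\end{equation}

\emph{Step 3. The two conclusions are incompatible.} Fix distinct candidates $l,j$. With $a$ ranging over the other $k-2$ candidates, define
$$\Gamma:=\{m_{lj}=0,\ \ \min_am_{la}>0,\ \ \min_am_{ja}<0\}.$$
Near a point $x\in\Gamma$, one side of the hyperplane $m_{lj}=0$ lies in $C_l$, and the other lies in $U$. So $\vartheta_l(x)\geq1/2$. Any set $D_i\cap U$ with $x$ in its closure has positive density at $x$, since it is polyhedral. If $i\neq l$, then \eqref{density} forces this density to be the entire $1/2$ available in $U$. Hence exactly one set $D_i$ meets $U$ near $x$.

The index $i$ is locally constant on $\Gamma$. Since $k-2\geq2$, the complement of the closed positive orthant in $\R^{k-2}$ is connected, and its convex hull is $\R^{k-2}$. So $\Gamma$ is connected, $i$ is constant, and every difference $s_i-s_{i'}$ is nonnegative on the convex hull $\{m_{lj}=0,\ \min_am_{la}>0\}$ of $\Gamma$. On that set, all coordinates other than the margins involving $l$ are unrestricted. An affine function bounded below there cannot depend on them.

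Thus all differences of the functions $s_1,\ldots,s_k$ depend only on margins involving $l$. This holds for every $l$, and no margin involves three candidates. So the differences are constant, and only one set $D_j$ is nonempty. This contradicts Step 1.
\end{proof}

\section{Remaining Cases of the Stablest Condorcet Method Problem}\label{secopen}

For three candidates, $\Tw_\rho$ is optimal among all balanced Condorcet methods when $\rho$ is small, and it is optimal to leading order as $\rho\to1$. We expect the restriction on $\rho$ to be unnecessary.

\begin{conj}[\embolden{Twisted Borda Count is Stablest, All Correlations}]
Theorem \ref{smallthm} holds with $\rho_0=1$.
\end{conj}

By Lemma \ref{transfer} and Section \ref{sectw}, it would suffice to show that every maximizer of $Q_\rho$ among Gaussian Condorcet methods on $\R^3$ gives each candidate one third of almost every circle.

For more candidates, Theorem \ref{blathm} identifies the first order neutral optimum as $\rho\to0$. We do not know what replaces maximin as $\rho\to1$.

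\begin{prob}[\embolden{Rare Corruption with Four or More Candidates}]
Let $k\geq4$. Among partitions of $\R^d$ into sets $\Omega_j\supseteq C_j$ of Gaussian measure $1/k$, find one of least total Gaussian perimeter.
\end{prob}

\begin{thebibliography}{KKMO07}

\bibitem[BT76]{BT} A. Baernstein II and B. A. Taylor, \emph{Spherical rearrangements, subharmonic functions, and $*$-functions in $n$-space}, Duke Math. J. \textbf{43} (1976), 245--268.

\bibitem[BL96]{BL} D. Bakry and M. Ledoux, \emph{L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator}, Invent. Math. \textbf{123} (1996), 259--281.

\bibitem[BR76]{BR} R. N. Bhattacharya and R. Ranga Rao, \emph{Normal approximation and asymptotic expansions}, Wiley, 1976.

\bibitem[Bla58]{Black} D. Black, \emph{The theory of committees and elections}, Cambridge University Press, 1958.

\bibitem[BDP25]{BDP} F. Brandt, C. Dong and D. Peters, \emph{Condorcet-consistent choice among three candidates}, Games Econom. Behav. (2025), 113--130, arXiv:2411.19857.

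\bibitem[BS01]{BS} A. Burchard and M. Schmuckenschl\"ager, \emph{Comparison theorems for exit times}, Geom. Funct. Anal. \textbf{11} (2001), 651--692.

\bibitem[Con85]{Con} Marquis de Condorcet, \emph{Essai sur l'application de l'analyse \`a la probabilit\'e des d\'ecisions rendues \`a la pluralit\'e des voix}, Imprimerie Royale, Paris, 1785.

\bibitem[EO15]{EO} S. Esedo\u{g}lu and F. Otto, \emph{Threshold dynamics for networks with arbitrary surface tensions}, Comm. Pure Appl. Math. \textbf{68} (2015), 808--864.

\bibitem[Fed69]{Fed} H. Federer, \emph{Geometric measure theory}, Springer, 1969.

\bibitem[Hei22]{H22} S. Heilman, \emph{Noise stability of ranked choice voting}, arXiv:2209.11183, 2022.

\bibitem[Hei26]{H26} S. Heilman, \emph{Sharp hardness for MAX-3-CUT and Quantum MAX-CUT}, arXiv:2608.00333, 2026.

\bibitem[HMN16]{HMN} S. Heilman, E. Mossel and J. Neeman, \emph{Standard simplices and pluralities are not the most noise stable}, Israel J. Math. \textbf{213} (2016), 33--53.

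\bibitem[HT21]{HT} S. Heilman and A. Tarter, \emph{Three candidate plurality is stablest for small correlations}, Forum Math. Sigma \textbf{9} (2021), e65.

\bibitem[IM12]{IM} M. Isaksson and E. Mossel, \emph{Maximally stable Gaussian partitions with discrete applications}, Israel J. Math. \textbf{189} (2012), 347--396.

\bibitem[KKMO07]{KKMO} S. Khot, G. Kindler, E. Mossel and R. O'Donnell, \emph{Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?}, SIAM J. Comput. \textbf{37} (2007), 319--357.

\bibitem[KN09]{KN} S. Khot and A. Naor, \emph{Approximate kernel clustering}, Mathematika \textbf{55} (2009), 129--165.

\bibitem[Led94]{Led} M. Ledoux, \emph{Semigroup proofs of the isoperimetric inequality in Euclidean and Gauss space}, Bull. Sci. Math. \textbf{118} (1994), 485--510.

\bibitem[Lu26]{Lu} Z. Lu, \emph{Symmetry breaking and phase transitions in Gaussian noise stability}, arXiv:2612.31389, 2026.

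\bibitem[MN22]{MN} E. Milman and J. Neeman, \emph{The Gaussian double-bubble and multi-bubble conjectures}, Ann. of Math. (2) \textbf{195} (2022), 89--206.

\bibitem[MOO10]{MOO} E. Mossel, R. O'Donnell and K. Oleszkiewicz, \emph{Noise stability of functions with low influences: invariance and optimality}, Ann. of Math. (2) \textbf{171} (2010), 295--341.

\bibitem[Nee14]{Nee} J. Neeman, \emph{Testing surface area with arbitrary accuracy}, Proceedings of STOC 2014, arXiv:1309.1387.

\end{thebibliography}

\end{document}
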